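# Attention Alone Suffices: Two-Layer Transformers on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on $k^{\text{th}}$-order Markov sources learn to predict with the in-context conditional $k$-gram model. Rajaraman et al. (2024) showed that three single-head layers can represent this estimator, and Ekbote et al. (2025) reduced the depth to two. Both constructions use feedforward blocks and layer normalization. Without these components, known constructions need $k$ heads or about $\log_2 k$ layers. We show that an *attention-only* transformer with two layers and one head per layer represents the conditional $k$-gram model for every $k$. Over $S$ symbols its embedding dimension is $2S+k+1$, and its bit precision depends logarithmically on $k$ rather than linearly. With a third layer or a second head, the dimension drops to $2S+6$, still with attention alone. We also prove that two single-head attention-only layers need dimension $\Omega(k)$ on long sequences, unless their weights are exponentially large in $k$. This lower bound assumes nothing about the attention patterns.

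## 1 Introduction

Markov processes are a standard test case for in-context learning in transformers. When each training sequence comes from a fresh $k^{\text{th}}$-order source, a model must estimate the transitions from its context. The natural estimate is the *conditional $k$-gram model*: find the earlier occurrences of the last $k$ symbols, and return the empirical distribution of what followed them.

The first constructions of this estimator used two layers and $k$ heads (Edelman et al., 2024; Nichani et al., 2024). The main theorem of Rajaraman et al. (2024) uses three layers and one head per layer, and Ekbote et al. (2025) improved this to two layers. These constant-size constructions rely on non-linear blocks between the attention layers.

There was reason to think such blocks are essential. Rajaraman et al. proved that a single-head attention-only model needs depth $\Omega(\log k)$ to form a $k^{\text{th}}$-order induction head, provided its lower layers attend by position alone. They suggested that layer normalization is what allows constant depth. This leaves a basic question:

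> *Does a transformer with a constant number of layers and heads need any non-linearity besides the softmax to represent the conditional $k$-gram model?*

We show that it does not. Our contributions are the following.

1. **Two attention-only layers with one head each suffice**, for every order $k$ (Theorem 4.1). The embedding dimension is $2S+k+1$ and the weights are polynomially bounded.
2. **Dimension $2S+6$ suffices** for attention-only models with three single-head layers, or with two layers and two heads in the first (Theorem 4.2). This removes both the feedforward blocks and the normalization from the main theorem of Rajaraman et al.
3. **The linear dependence on $k$ in the first result is necessary** for weights up to $2^{ck}$, where $c>0$ is a constant (Theorem 5.1). In this range two layers need dimension $\Theta(k)$ on binary data, while three need only $O(1)$. The proof also answers, for bounded weights, a question of Rajaraman et al. about position-only attention.

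| | Layers | Heads in layer 1 | Attention-only | Dimension | Bits per parameter |
|---|---|---|---|---|---|
| Rajaraman et al. | $2$ | $k$ | yes | $O(kS)$ | $O(\log T)$ |
| Rajaraman et al. | $O(\log k)$ | $1$ | yes | $O(kS)$ | $O(\log T)$ |
| Rajaraman et al. | $3$ | $1$ | no | $O(S)$ | $O(k+\log T)$ |
| Ekbote et al. | $2$ | $1$ | no | $6S+3$ | $O(k+\log T)$ |
| **Theorem 4.1** | $\mathbf 2$ | $\mathbf 1$ | **yes** | $2S+k+1$ | $O(\log T)$ |
| Theorem 4.2(a) | $3$ | $1$ | yes | $2S+6$ | $O(k+\log T)$ |
| Theorem 4.2(b) | $2$ | $2$ | yes | $2S+6$ | $O(k+\log T)$ |
| Theorem 4.2(c) | $2$ | $1$ | no | $2S+6$ | $O(k+\log T)$ |

*Table 1. Constructions of the conditional $k$-gram model on sequences of length $T>k$. The last column is for fixed $S$ and error $O(1/T)$.*

**Notation.** We write $[S]=\{1,\dots,S\}$ and treat symbols as integers. The vector $e_j$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. Position $n-j$ is at *lag* $j$ from position $n$. Throughout, $S\ge2$, $T>k\ge1$, $\delta\in(0,1)$ and $\kappa=\log(4T/\delta)$. Implied constants are absolute unless stated otherwise.

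### 1.1 Related work

Induction heads (Olsson et al., 2022) have been studied on Markov data by Edelman et al. (2024), Nichani et al. (2024) and many others. The closest works to ours are Rajaraman et al. (2024), whose architecture we use, and Ekbote et al. (2025). More recently, D'Angelo et al. (2026) showed how the attention-only circuit with $k$ heads implements smoothing. A single layer cannot solve such tasks unless its size grows with the sequence length (Rajaraman et al., 2024; Sanford et al., 2024), so depth two is the least possible.

Several of our tools have precedents. Encoding a context by the digits of a number comes from Rajaraman et al., as does the rank bound used in Theorem 5.1(b). Giannou et al. (2023) linearize a softmax by giving it a dominant term. Huben and Morris (2023) simulate feedforward neurons by masked attention heads, and Akyürek et al. (2023) use layer normalization for arithmetic. Identity (2) below is the classical lifting to a paraboloid. The new ingredient in our main construction is a single head that returns both the last $k$ symbols and the sum of their squares.

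## 2 Preliminaries

### 2.1 Markov processes

In a $k^{\text{th}}$-order Markov process on $[S]$, the law of the next symbol given the past depends only on the last $k$ symbols. For $x\in[S]^n$, let
$$\mathcal I_n=\{k+1\le i\le n:\ x_{i-j}=x_{n-j+1}\text{ for all }j\in[k]\}.$$

**Definition 2.1 (Conditional $k$-gram model).** When $\mathcal I_n\neq\emptyset$,
$$\widehat{\Pr}_k(\cdot\mid x_1,\dots,x_n)=\frac1{|\mathcal I_n|}\sum_{i\in\mathcal I_n}e_{x_i}.$$

### 2.2 Transformer architecture

We use the attention-only transformer of Rajaraman et al., which has relative position encodings on keys and values in the style of Shaw et al. (2018). Starting from $\mathbf h^{(1)}_n=\mathrm{Emb}(x_n)\in\mathbb R^d$, layer $\ell\in[L]$ computes
$$\mathrm{att}_{n,i}\propto\exp\big\langle W_K(\mathbf h_i^{(\ell)}+\mathbf p^K_{n-i}),\,W_Q\mathbf h_n^{(\ell)}\big\rangle\qquad(i\le n),$$
$$\mathbf h_n^{(\ell+1)}=\mathbf h_n^{(\ell)}+\sum_{i\le n}\mathrm{att}_{n,i}\,W_V(\mathbf h_i^{(\ell)}+\mathbf p^V_{n-i}).\tag{1}$$
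The prediction at position $n$ is $\mathrm{ReLU}(A\mathbf h_n^{(L+1)}+\mathbf b)$. Every head has its own matrices and position encodings, and the outputs of the heads in a layer are added. There is no start token or padding.

The *modified architecture* in the main theorem of Rajaraman et al. has one more step per layer. It replaces the output $\mathbf h$ of (1) by $\mathbf h+\mathrm{LN}(W_2\mathrm{ReLU}(W_1\mathbf h))$. Here $\mathrm{LN}$ subtracts the mean of the $d$ coordinates and divides by their standard deviation.

**Definition 2.2.** A transformer *$(T,\delta)$-represents* the conditional $k$-gram model if its prediction is within $\delta$ of $\widehat{\Pr}_k$ in each coordinate, for every $n\le T$ and every $x\in[S]^n$ with $\mathcal I_n\ne\emptyset$. Its *weights are bounded by $\Lambda$* if all parameters, including embeddings and position encodings, lie in $[-\Lambda,\Lambda]$.

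## 3 Warming up: Copying $k$ symbols with one head

A head that attends by position returns one linear combination of the preceding symbols. A head whose attention depends on the symbols can return much more, because the attention weights themselves carry information.

Give position $n$ the unnormalized weight $1$, and give lag $j\in[k]$ the weight $\varepsilon x_{n-j}$. For small $\varepsilon$,
$$\mathrm{att}_{n,n-j}=\frac{\varepsilon x_{n-j}}{1+\varepsilon\sum_{j'=1}^kx_{n-j'}}\approx\varepsilon x_{n-j}.$$
If the position encoding supplies the value $e_j/\varepsilon$ at lag $j$, the head returns approximately $\mathbf w_n=(x_{n-1},\dots,x_{n-k})$.

It remains to compare $\mathbf w_i$ with $\mathbf u=(x_n,\dots,x_{n-k+1})$. The identity
$$2\langle\mathbf u,\mathbf w_i\rangle-\|\mathbf w_i\|^2=\|\mathbf u\|^2-\|\mathbf u-\mathbf w_i\|^2\tag{2}$$
shows that the query $(2\mathbf u,-1)$ and the keys $(\mathbf w_i,\|\mathbf w_i\|^2)$ select exactly the matching positions. The missing piece is a squared norm, and each construction below obtains it in a different way.

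## 4 Softmax as the only non-linearity: Constant-depth constructions

Our main result is that the copying head can compute the squared norm at the same time.

**Theorem 4.1.** *The conditional $k$-gram model is $(T,\delta)$-represented by an attention-only transformer with $2$ layers, $1$ head per layer and embedding dimension $2S+k+1$. Its weights are bounded by $O(k^3S^5\kappa/\delta)$.*

With slightly more resources, dimension can be traded for precision.

**Theorem 4.2.** *Let $m$ be an integer with $1\le m\le k/2$, and let $K=(S+1)^{\lceil k/m\rceil}$. The conditional $k$-gram model is $(T,\delta)$-represented, with embedding dimension $2S+4m+2$ and weights bounded by $(kK\kappa/\delta)^{O(1)}$, by each of the following:*

*(a) an attention-only transformer with $3$ layers and $1$ head per layer;*

*(b) an attention-only transformer with $2$ layers, having $m+1$ heads in the first and $1$ in the second;*

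*(c) the modified architecture with $2$ layers and $1$ head per layer.*

Taking $m=1$ gives dimension $2S+6$ for all $k\ge2$, and Theorem 4.1 covers $k=1$. Part (a) strengthens the main theorem of Rajaraman et al. Part (b) removes the non-linear blocks from the two-head construction of Ekbote et al. Part (c) recovers their single-head result in a smaller dimension.

**Remark 4.3 (Precision).** Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, whatever the sequence length. In (c), normalization is applied only to vectors with standard deviation at least $\sqrt{2/d}$. So if $\Lambda$ bounds the weights, rounding them to $O(\log(d\Lambda/\delta))$ bits adds at most $\delta$ to the error. For $\delta=1/T$, Theorem 4.1 needs $O(\log(kST))$ bits per parameter. Theorem 4.2 needs $O(\frac km\log S+\log T)$.

### 4.1 Proof sketch

For Theorem 4.1, change the weight at lag $j$ to $\varepsilon(x_n+x_{n-j})$. The symbols can still be recovered, since $x_n$ is available in the residual stream. Now add one coordinate in which the value of a symbol $s$ is $s/\varepsilon$. After subtracting the known quantity $x_n/\varepsilon$, the output in this coordinate is approximately
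$$\sum_{j=1}^k(x_{n-j}+x_n)(x_{n-j}-x_n)=\|\mathbf w_n\|^2-kx_n^2.$$
The first factor comes from the attention weight and the second from the value. Near the start of the sequence, a missing lag behaves exactly like the symbol $-x_n$, which can never match. The second layer then applies (2).

For Theorem 4.2, the first head packs the context into $m$ integers written in base $S+1$. Their squared norm is read from the second-order term of a smooth function. This function is $\cosh y$ in an extra layer, $1/(1+y)$ in an extra head, or $(1+y^2)^{-1/2}$ in a layer normalization. Appendices A–C give the full proofs.

## 5 Lower bounds on dimension and depth

Theorem 4.1 uses a dimension linear in $k$, position encodings on the values, and first-layer attention that depends on the input. We now show that all three are necessary. Call a layer *position-only* if its attention weights do not depend on the input symbols.

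**Theorem 5.1.** *There are absolute constants $c,C,k_0>0$ with the following property. Let $k\ge k_0$. Consider an attention-only transformer with $L$ layers, $1$ head per layer, dimension $d$ and weights bounded by $\Lambda\ge1$, and put $V=(3d\Lambda)^L$. Suppose that $V\le2^{ck}$, that $T\ge(kV)^C$, and that the transformer $(T,\frac1{10})$-represents the conditional $k$-gram model.*

*(a) If $L=2$, the first-layer encodings $\mathbf p_j^V$ span a space of dimension at least $k/5$. In particular, $d\ge k/5$.*

*(b) If layers $1,\dots,L-1$ are position-only, then $L\ge1+\log_2(k/5)$.*

Rajaraman et al. proved a bound like (b) for models whose last layer is required to be a $k^{\text{th}}$-order induction head. They asked whether it extends to the conditional $k$-gram model itself. Part (b) shows that it does, up to an additive constant, in the stated range of weights. Part (a) gives a separation between depths two and three.

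**Corollary 5.2.** *There is a constant $c'>0$ such that the following holds for $S=2$, $T=2^k$ and all large $k$. Consider single-head attention-only transformers with weights bounded by $2^{c'k}$. The least dimension needed to $(T,\frac1{10})$-represent the conditional $k$-gram model lies between $k/5$ and $k+5$ for two layers, and is $O(1)$ for three layers.*

The proof, in Appendix D, first finds many places in a long input whose effects on the model barely interact. Comparing four inputs then shows that a correct model must give some position a higher score when the context occurs exactly than when any one of its free bits is flipped. Each context is therefore the sign pattern of a linear functional. In low dimension there are too few such patterns.

## 6 Conclusion

Two attention heads, one after the other, represent the conditional $k$-gram model for every order. Normalization, a further head or a further layer is useful for reducing the embedding dimension. Our lower bound covers weights up to $2^{ck}$, and we do not know whether it holds for unrestricted weights. Our results concern representation only. Whether gradient descent finds heads that store symbols in their attention weights remains open.

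## References

- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
- F. D'Angelo, O. K. Yüksel, S. S. Narashiman, N. Flammarion. Induction heads interpolate n-grams. ICML, 2026. arXiv:2607.02800.
- B. L. Edelman, E. Edelman, S. Goel, E. Malach, N. Tsilivis. The evolution of statistical induction heads: In-context learning Markov chains. NeurIPS, 2024.
- C. Ekbote, M. Bondaschi, N. Rajaraman, J. D. Lee, M. Gastpar, A. V. Makkuva, P. P. Liang. What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. NeurIPS, 2025. arXiv:2508.07208.
- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, D. Papailiopoulos. Looped transformers as programmable computers. ICML, 2023.
- R. Huben, V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.
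- E. Nichani, A. Damian, J. D. Lee. How transformers learn causal structure with gradient descent. ICML, 2024.
- C. Olsson et al. In-context learning and induction heads. Transformer Circuits Thread, 2022.
- N. Rajaraman, M. Bondaschi, K. Ramchandran, M. Gastpar, A. V. Makkuva. Transformers on Markov data: Constant depth suffices. NeurIPS, 2024. arXiv:2407.17686.
- C. Sanford, D. Hsu, M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.
- N. Sauer. On the density of families of sets. J. Combin. Theory Ser. A 13, 145–147, 1972.
- P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL, 2018.

# Appendix

## A Notation and supplementary lemmas

In all constructions, $\mathbb R^d$ is split into a *token block* of size $S$, an *output block* of size $S$, and a *scratch block*. We set $\mathrm{Emb}(s)=(e_s,0,0)$. No layer changes the token block. Hence every function of $x_n$, including a constant, is a linear function of the embedding at position $n$.

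**Lemma A.1.** *Let $\alpha(a,s)$ and $\beta(a,j)$ be positive numbers, and let $\phi(s)$ and $\psi(j)$ be scratch vectors, for $a,s\in[S]$ and $0\le j<T$. There is a first-layer head in which lag $j$ has unnormalized weight $\alpha(x_n,x_{n-j})\beta(x_n,j)$ and value $\phi(x_{n-j})+\psi(j)$. Its parameters are $0$, $1$, and the entries of $\log\alpha$, $\log\beta$, $\phi$ and $\psi$.*

*Proof.* Take $W_Q=I$ and $\mathbf p_j^K=(0,\log\beta(\cdot,j),0)$. Let $W_K$ send $(e_s,0,0)$ to $(\log\alpha(\cdot,s),0,0)$, send $(0,\mathbf y,0)$ to $(\mathbf y,0,0)$, and vanish on the scratch block. The score at lag $j$ is then $\log\alpha(x_n,x_{n-j})+\log\beta(x_n,j)$.

Take $\mathbf p_j^V=(0,0,\psi(j))$. Let $W_V$ send $(e_s,0,0)$ to $(0,0,\phi(s))$, vanish on the output block, and fix the scratch block. ∎

Unwanted lags will have small positive weights, which we control as follows.

**(†)** Suppose the unnormalized weights sum to at least $1$, and a coordinate of the values lies in $[0,J]$. Then deleting lags of total unnormalized weight $\lambda$ changes that coordinate of the output by at most $\lambda J$.

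The next lemma supplies the last layer of every construction.

**Lemma A.2.** *Let $m<d$, $K\ge1$ and $\tau=\delta/(28mK\kappa)$. Suppose that for each input of length $n$, with $k<n\le T$, there are integer vectors $\mathbf u,\mathbf z_1,\dots,\mathbf z_n\in[-K,K]^m$ such that $\mathbf z_i=\mathbf u$ exactly when $i\in\mathcal I_n$. Suppose the embeddings entering the last layer have zero output block. Suppose also that fixed linear maps read $\hat{\mathbf u}$ from the embedding at $n$, and $\hat{\mathbf z}_i,\hat r_i$ from the embedding at $i$, where*

1. *$\|\hat{\mathbf u}-\mathbf u\|_\infty\le\tau$, and $\|\hat{\mathbf z}_i-\mathbf z_i\|_\infty\le\tau$ for all $i$;*
2. *$\hat r_i\ge\|\mathbf z_i\|^2-\tau$ for all $i$, and $\hat r_i\le\|\mathbf z_i\|^2+\tau$ for $i>k$.*

*Then a last layer with one head $(T,\delta)$-represents the conditional $k$-gram model.*

*Proof.* Use zero position encodings, the query $\kappa(2\hat{\mathbf u},-1)$ and the keys $(\hat{\mathbf z}_i,\hat r_i)$. We have
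$$|\langle\hat{\mathbf u},\hat{\mathbf z}_i\rangle-\langle\mathbf u,\mathbf z_i\rangle|\le3mK\tau,\qquad 7mK\tau\kappa=\delta/4.$$
Subtract $\kappa\|\mathbf u\|^2$ from all scores, and let $\omega_i$ be their exponentials.

By (2), $|\log\omega_i|\le\delta/4$ for $i\in\mathcal I_n$, so $|\omega_i-1|\le\delta/2$. For other $i$ we have $\|\mathbf u-\mathbf z_i\|^2\ge1$, so $\omega_i\le e^{-\kappa+\delta/4}\le\delta/(2T)$. Thus $\|\omega-\mathbf 1_{\mathcal I_n}\|_1\le\delta|\mathcal I_n|$. After normalizing, the attention is within $\delta$ of the uniform distribution on $\mathcal I_n$ in total variation.

Let $W_V$ copy the token block into the output block, let $A$ read the output block, and let $\mathbf b=0$. The prediction is $\sum_i\mathrm{att}_{n,i}e_{x_i}$, which is within $\delta$ of $\widehat{\Pr}_k$ in each coordinate. It is a probability vector, so the final ReLU has no effect. ∎

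## B Proof of Theorem 4.1

Take a scratch block of size $k+1$. Put $\tau=\delta/(28kS\kappa)$ and $\varepsilon=\tau/(3k^2S^3)$.

**Layer 1.** Apply Lemma A.1 with
$$\alpha(a,s)=a+s,\qquad\beta(a,j)=\begin{cases}1/(2a),&j=0,\\ \varepsilon,&1\le j\le k,\\ \varepsilon^2/T,&j>k.\end{cases}$$
Set $\phi(s)=s\,e_{k+1}/\varepsilon$. Set $\psi(j)=e_j/\varepsilon$ for $j\in[k]$, and $\psi(j)=0$ otherwise.

Define $\mathbf w_i\in[-S,S]^k$ by
$$w_{i,j}=\begin{cases}x_{i-j},&j<i,\\-x_i,&j\ge i.\end{cases}$$
At position $i$, lag $0$ has weight $1$ and lag $j\in[k]$ has weight $\varepsilon(x_i+w_{i,j})$. This formula correctly gives weight $0$ to lags that do not exist.

First ignore the lags above $k$, and put
$$\rho_i=\Big(1+\varepsilon\sum_{j=1}^k(x_i+w_{i,j})\Big)^{-1},\qquad\text{so that}\quad0\le1-\rho_i\le2kS\varepsilon.$$
The scratch block $\mathbf y_i$ after the layer is then
$$y_{i,j}=\rho_i(x_i+w_{i,j})\qquad(j\in[k]),$$
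$$y_{i,k+1}=\frac{x_i}\varepsilon+\sum_{j=1}^k\rho_i\varepsilon(x_i+w_{i,j})\frac{w_{i,j}-x_i}\varepsilon=\frac{x_i}\varepsilon+\rho_i\big(\|\mathbf w_i\|^2-kx_i^2\big).$$
The lags above $k$ have total weight at most $2S\varepsilon^2$, and all value coordinates lie in $[0,S/\varepsilon]$. By (†), restoring these lags changes each coordinate by at most $2S^2\varepsilon$.

**Layer 2.** The quantities
$$\hat w_{i,j}=y_{i,j}-x_i,\qquad\hat r_i=y_{i,k+1}-x_i/\varepsilon+kx_i^2$$
are linear in the embedding at $i$. Since $S\ge2$,
$$|\hat w_{i,j}-w_{i,j}|\le(4kS^2+2S^2)\varepsilon\le\tau,\qquad\big|\hat r_i-\|\mathbf w_i\|^2\big|\le(2k^2S^3+2S^2)\varepsilon\le\tau.$$

For $n>k$, put $\mathbf u=(x_n,w_{n,1},\dots,w_{n,k-1})$ and $\hat{\mathbf u}=(x_n,\hat w_{n,1},\dots,\hat w_{n,k-1})$. If $i>k$, then $\mathbf w_i=\mathbf u$ exactly when $i\in\mathcal I_n$. If $i\le k$, then $w_{i,k}<0$, so $\mathbf w_i\ne\mathbf u$.

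Lemma A.2 now applies with $m=k$, $K=S$ and $\mathbf z_i=\mathbf w_i$. Every parameter is $O(S/\varepsilon)=O(k^3S^5\kappa/\delta)$. ∎

## C Proof of Theorem 4.2

The scratch block consists of $2m$ *code* coordinates and $2m+2$ *spare* coordinates. Put
$$\tau=\frac{\delta}{28mK\kappa},\qquad\eta=\frac{\tau}{C_1m^2K^4},\qquad\varepsilon=\frac{\eta^2}{2kSK},$$
where $C_1$ is a large absolute constant.

### C.1 Encoding the context

In this appendix, let $w_{i,j}=x_{i-j}$ for $j<i$ and $w_{i,j}=0$ otherwise. Partition $[k]$ into $m$ groups of size at most $\lceil k/m\rceil$. Let row $q$ of $B\in\mathbb Z^{m\times k}$ have entries $1,S+1,(S+1)^2,\dots$ on group $q$, and $0$ elsewhere. Then $B$ maps $\{0,\dots,S\}^k$ injectively into $\{0,\dots,K-1\}^m$.

Define $B'$ by $B'e_j=Be_{j+1}$ for $j<k$ and $B'e_k=0$. For $n>k$, set
$$\mathbf z_i=B\mathbf w_i,\qquad\mathbf u=B(x_n,\dots,x_{n-k+1})=x_nBe_1+B'\mathbf w_n.$$
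By injectivity, $\mathbf z_i=\mathbf u$ exactly when $i\in\mathcal I_n$.

Apply Lemma A.1 with $\alpha(a,s)=s$ and $\phi=0$. Let $\beta(a,j)$ equal $1/a$ for $j=0$, $\varepsilon$ for $j\in[k]$, and $\varepsilon^2/T$ for $j>k$. For $j\in[k]$, let $\psi(j)=(Be_j,B'e_j)/\varepsilon$ in the code coordinates, and let $\psi(j)=0$ otherwise.

Without the lags above $k$, this head outputs $\rho_i(B\mathbf w_i,B'\mathbf w_i)$, where $0\le1-\rho_i\le kS\varepsilon$. By (†), those lags contribute at most $SK\varepsilon$. The total error in each coordinate is at most $(k+1)SK\varepsilon\le\eta^2$. We obtain linear read-outs with
$$\|\hat{\mathbf z}_i-\mathbf z_i\|_\infty\le\eta^2,\qquad\|\hat{\mathbf u}-\mathbf u\|_\infty\le\eta^2,\qquad\hat{\mathbf z}_i\in[0,K]^m.$$
In particular, $\|\hat{\mathbf z}_i\|^2=\|\mathbf z_i\|^2+O(mK\eta^2)$.

By Lemma A.2 and the choice of $\eta$, it remains to produce $\hat r_i=\|\mathbf z_i\|^2+O(m^2K^4\eta)$. For $i\le k$, any larger value is also acceptable.

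### C.2 Computing the squared norm

**(a) An extra layer.** The spare coordinates of all embeddings are zero after layer 1. In layer 2, let $W_K$ and $W_V$ read only these coordinates, and place the position encodings there. Keys and values are then functions of the lag that we may choose freely.

With the query $(\eta\hat{\mathbf z}_i,1)$, choose keys giving the following scores:

- $\eta\hat z_{i,q}$ at lag $2q-2$ and $-\eta\hat z_{i,q}$ at lag $2q-1$, for $q\in[m]$;
- $0$ at lag $k$, which is a different lag because $2m\le k$;
- $\log(\eta^4/T)$ at every other lag.

Let the value be $1$ in one spare coordinate at lag $k$, and zero at other lags. That coordinate receives the attention weight $a_i$ of lag $k$. With $P=2m+1$, define $\hat r_i=(P-P^2a_i)/\eta^2$.

For $i\le k$ we have $a_i=0$, so $\hat r_i=P/\eta^2\ge mK^2\ge\|\mathbf z_i\|^2$. For $i>k$, the expansion $e^y+e^{-y}=2+y^2+O(y^4)$ on $[-1,1]$ gives
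$$a_i=\frac1{P+E},\qquad0\le E=\eta^2\|\hat{\mathbf z}_i\|^2+O(mK^4\eta^4).$$
Therefore
$$\hat r_i=\frac E{\eta^2}-\frac{E^2}{(P+E)\eta^2}=\|\hat{\mathbf z}_i\|^2+O(m^2K^4\eta^2).$$

**(b) Extra heads.** For each $q\in[m]$, add a first-layer head from Lemma A.1 with $\alpha(a,s)=s$ and $\beta(a,0)=1/a$. Let $\beta(a,j)=\eta B_{qj}$ for $j$ in group $q$, and $\beta(a,j)=\eta^4/T$ for all other $j\ge1$. Let its value be $1$ in spare coordinate $q$ at lag $0$, and zero at other lags. That coordinate receives
$$a_{i,q}=\frac1{1+\eta z_{i,q}+O(S\eta^4)}=1-\eta z_{i,q}+\eta^2z_{i,q}^2+O(K^3\eta^3).$$
Since $|\hat z_{i,q}-z_{i,q}|\le\eta^2$, we may take
$$\hat r_i=\eta^{-2}\sum_{q=1}^m(a_{i,q}-1+\eta\hat z_{i,q})=\|\mathbf z_i\|^2+O(mK^3\eta).$$

**(c) Layer normalization.** Take $W_1=I$. The token block and $\hat{\mathbf z}_i$ are non-negative, so the ReLU leaves them unchanged. Let $W_2$ output $(1,-1,\eta\hat{\mathbf z}_i,-\eta\hat{\mathbf z}_i)$ in the spare coordinates and zero elsewhere.

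This vector has mean $0$ and variance $2(1+\eta^2\|\hat{\mathbf z}_i\|^2)/d$. After normalization, its first spare coordinate is $\sqrt{d/2}\,a_i$, where $a_i=(1+\eta^2\|\hat{\mathbf z}_i\|^2)^{-1/2}$. Take
$$\hat r_i=2(1-a_i)/\eta^2=\|\hat{\mathbf z}_i\|^2+O(m^2K^4\eta^2).$$
Use the same feedforward block in the last layer. It writes only to spare coordinates, so it does not affect the prediction.

In all three cases Lemma A.2 completes the construction, and every parameter is $(kK\kappa/\delta)^{O(1)}$. ∎

## D Lower bounds: Proofs of Theorem 5.1 and Corollary 5.2

We use only two symbols, renamed $0$ and $1$. Write $\mathbf h_i$ for the embedding entering the last layer. Induction on (1) gives $\|\mathbf h_i\|_\infty\le V$.

On an input of length $n$, the logit of symbol $1$ is $F/G$, where $G=\sum_iG_i$, $F=\sum_iF_i$ and
$$G_i=\exp\langle W_K(\mathbf h_i+\mathbf p^K_{n-i}),W_Q\mathbf h_n\rangle,\qquad F_i=G_iv_i.$$
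Here $v_i$ is the coordinate of $A(\mathbf h_n+W_V(\mathbf h_i+\mathbf p_{n-i}^V))+\mathbf b$ for symbol $1$.

Both $\log G_i$ and $v_i$ are polynomials of degree at most two in $(\mathbf h_i,\mathbf h_n)$. On $[-V,V]^{2d}$, they and their gradients are bounded by $V^{O(1)}$. Fix $\eta=1/200$. There is therefore an integer $M$ with $k\le M\le(kV)^{O(1)}$ that has the following property.

**(S)** If $\mathbf h_i$ and $\mathbf h_n$ each move by at most $8V/M$ in $\ell_\infty$ within this cube, then $G_i$ and $F_i$ each change by at most $\eta G_i$.

Set
$$D=12(k+2)M,\quad R=1600D+2,\quad M'=RM,\quad N=20RDM',\quad n=(k+2)N+k.$$
Then $n=O(k^4M^4)$, so $n\le T$ for a suitable $C$. Divide an input of length $n$ into $N$ *slots* of length $k+2$, followed by $k$ final symbols.

### D.1 Slots that barely interact

Each position $i$ has two rankings of the slots, one for each $a\in\{0,1\}$. Rankings are in decreasing order, with ties broken arbitrarily.

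*Case (a).* By the form of the scores, the first-layer attention from $i$ to $j$ is proportional to $\alpha(x_i,x_j)\beta(x_i,i-j)$ for some positive functions $\alpha,\beta$. Rank the slots by the sum of $\beta(a,i-j)$ over their positions $j\le i$.

*Case (b).* Here $\mathbf h_i=\mathbf m_i+\sum_jx_j\mathbf g_{i,j}$ for vectors independent of the input. Before the first layer, $\mathbf g_{i,i}=\mathrm{Emb}(1)-\mathrm{Emb}(0)$ and the other $\mathbf g_{i,j}$ vanish. Each position-only layer replaces $\mathbf g_{i,j}$ by $\mathbf g_{i,j}+W_V\sum_{i'}\mathrm{att}_{i,i'}\mathbf g_{i',j}$. Hence
$$\sum_j\|\mathbf g_{i,j}\|_\infty\le2\Lambda(1+d\Lambda)^{L-1}\le V.$$
As Rajaraman et al. observed, each layer at most doubles the dimension spanned by all the $\mathbf g_{i,j}$. This dimension is thus at most $2^{L-1}$. For both values of $a$, rank the slots by the sum of $\|\mathbf g_{i,j}\|_\infty$ over their positions $j$.

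A slot is *near* $i$ if it contains $i$ or is in the top $M$ of one of the rankings of $i$. It is *visible* from $i$ if the same holds with $M'$ in place of $M$.

**Lemma D.1.** *There are $R$ slots, called active, with the following properties. Each active slot $r$ is near a set $J_r$ of at most $D$ positions. No other active slot is visible from a position in $J_r$. No active slot is visible from $n$.*

*Proof.* A position has at most $3M$ near slots and at most $3M'$ visible slots. Since $3Mn\le DN/2$, at least $N/2$ slots are near at most $D$ positions. Discard those visible from $n$. At least $7RDM'$ slots remain.

Among these, draw an arc from $r$ to $r'\ne r$ if $r'$ is visible from a position that $r$ is near. Out-degrees are at most $3DM'$, so every nonempty subgraph has a vertex with at most $6DM'$ neighbors. Greedy selection gives an independent set of size at least $7RDM'/(6DM'+1)\ge R$. ∎

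In particular, the sets $J_r$ are disjoint and do not contain $n$.

Next choose a *background*, which fills each slot with all zeros or all ones. We require that, in every ranking, each filling makes up at least a third of the top $M$ slots and a third of the top $M'$ slots. By Hoeffding's inequality, a uniformly random choice fails with probability at most $8ne^{-M/18}$. This is below $1$ for large $k_0$, since $n=O(M^8)$ and $M\ge k$. Call an input *admissible* if it agrees with the background on every inactive slot.

**Lemma D.2.** *Let $M_*\in\{M,M'\}$, and suppose each ranking of $i$ has at most one active slot in its top $M_*$. Suppose two admissible inputs differ only in $\nu$ slots, none of which contains $i$ or is in the top $M_*$ of either ranking of $i$. Then their embeddings $\mathbf h_i$ differ by at most $4\nu V/M_*$ in $\ell_\infty$.*

*Proof.* In case (b), each of these slots contributes at most $V/M_*$.

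In case (a), let $a=x_i$, and let $s$ maximize $\alpha(a,s)$. In both inputs, at least $M_*/3-1\ge M_*/4$ of the top $M_*$ slots in ranking $a$ are filled with $s$. Each of them receives at least as much attention as any lower-ranked slot, whatever that slot contains. So the $\nu$ slots receive total attention at most $4\nu/M_*$ in each input.

The normalized average of the values at all other positions is the same in both inputs. Values have $\ell_\infty$ norm at most $2d\Lambda^2$, so each output of the head is within $16d\Lambda^2\nu/M_*$ of that average. Finally, $32d\Lambda^2\le4V$. ∎

### D.2 An exact match must raise a score

Let $m=\lfloor(k-4)/2\rfloor$. For $w\in\{0,1\}^m$, define a string of length $k$ by
$$t(w)=0110\,w_1\,0\,w_2\,0\cdots w_m\,0,$$
with one more $0$ appended if $k$ is odd.

Fix $w$. All inputs in this subsection are admissible and end with $t(w)$. Each active slot holds either its background or a *word* $t(w')\,s\,0$ with $s\in\{0,1\}$. A word is *neutral* if $w'\ne w$. The two remaining words are $y_s=t(w)\,s\,0$.

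The pattern $0110$ occurs only at the start of a word and at the start of the final $k$ symbols. Hence the earlier occurrences of $t(w)$ are exactly the slots holding $y_0$ or $y_1$.

Let $\mathbf h^*$ be the value of $\mathbf h_n$ when every slot holds its background. For $i\in J_r$ and a word $y$, take $\mathbf h_i$ from the input with $y$ in slot $r$ and the background in all other slots. Let $G_i(y)$ and $F_i(y)$ be the values of $G_i$ and $F_i$ at $(\mathbf h_i,\mathbf h^*)$.

Apply Lemma D.2 at $i$ and at $n$, with $M_*=M'$ and $\nu\le R$. By (S), every input with $y$ in slot $r$ satisfies
$$|G_i-G_i(y)|\le\eta G_i(y),\qquad|F_i-F_i(y)|\le\eta G_i(y)\qquad(i\in J_r).\tag{3}$$

**Lemma D.3.** *There are an active slot $r$, a position $i\in J_r$ and a symbol $s$ such that $G_i(y_s)>G_i(y)$ for every neutral word $y$.*

*Proof.* Suppose not. Let $\gamma_r$ be the maximum of $G_i(y)$ over $i\in J_r$ and neutral $y$, attained at the word $u_r$. Then $G_i(y)\le\gamma_r$ for every $i\in J_r$ and every word $y$, neutral or not.

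Number the active slots so that $\gamma_1\le\dots\le\gamma_R$, and put $u_r$ in slot $r$ for all $r\ge3$. Consider four inputs:

| Input | Slot 1 | Slot 2 | $\widehat{\Pr}_k(1\mid\cdot)$ |
|---|---|---|---|
| 1 | $y_1$ | $y_1$ | $1$ |
| 2 | $y_0$ | $u_2$ | $0$ |
| 3 | $y_0$ | $y_1$ | $1/2$ |
| 4 | $y_1$ | $u_2$ | $1$ |

Let $G^\circ$ and $F^\circ$ be the sums of $G_i$ and $F_i$ over $i\notin J_1\cup J_2$ on input 1. By (3),
$$G^\circ\ge(1-\eta)(R-2)\gamma_2\ge4D\gamma_2/\eta.$$

Lemma D.2, with $M_*=M$ and $\nu\le2$, applies at every $i\notin J_1\cup J_2$, including $i=n$. By (S), on each of the four inputs the sums over these positions are within $\eta G^\circ$ of $G^\circ$ and $F^\circ$. Combine this with (3). If slots 1 and 2 hold $y$ and $y'$, then
$$|G-G^\circ|\le2\eta G^\circ,\qquad\Big|F-F^\circ-\sum_{i\in J_1}F_i(y)-\sum_{i\in J_2}F_i(y')\Big|\le2\eta G^\circ.$$

In each slot, inputs 1 and 2 together use the same words as inputs 3 and 4. Using superscripts for the inputs, we get
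$$F^{(3)}+F^{(4)}-F^{(1)}-F^{(2)}\le8\eta G^\circ.$$

On the other hand, $\mathrm{ReLU}(F/G)$ is within $1/10$ of the last column of the table. This gives
$$F^{(1)}\le1.1G^{(1)},\quad F^{(2)}\le0.1G^{(2)},\quad F^{(3)}\ge0.4G^{(3)},\quad F^{(4)}\ge0.9G^{(4)}.$$
The same combination is therefore at least
$$\big(1.3(1-2\eta)-1.2(1+2\eta)\big)G^\circ=15\eta G^\circ,$$
a contradiction. ∎

### D.3 Counting sign patterns: Proof of Theorem 5.1

Given $w$, take $r,i,s$ from Lemma D.3, and put $\mathbf q=W_K^\top W_Q\mathbf h^*$. Consider the input with $y_s$ in slot $r$ and the background in the other slots. Let $j_1<\dots<j_m$ be the positions of $w_1,\dots,w_m$ in slot $r$.

Flipping any one of these bits gives a neutral word, so it strictly decreases $\langle\mathbf q,\mathbf h_i\rangle$. By causality, $i\ge j_m$. Hence $a=x_i$ is unaffected by flips at $j_1,\dots,j_{m-1}$.

In case (b), taking $\boldsymbol\lambda=\mathbf q$ immediately gives
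$$(2w_l-1)\langle\boldsymbol\lambda,\mathbf g_{i,j_l}\rangle>0\qquad(1\le l\le m-1).\tag{4}$$

In case (a), now using the parameters of the first layer, write $\mathbf h_i=\mathrm{Emb}(a)+\mathbf U/Z$, where
$$(\mathbf U,Z)=\sum_{j\le i}\alpha(a,x_j)\beta(a,i-j)\big(W_V(\mathrm{Emb}(x_j)+\mathbf p^V_{i-j}),\,1\big).$$
For $j<i$, changing $x_j$ from $0$ to $1$ adds to $(\mathbf U,Z)$ the vector
$$\mathbf g_{i,j}=\beta(a,i-j)\Big[\mathbf f_a+\big(\alpha(a,1)-\alpha(a,0)\big)\big(W_V\mathbf p^V_{i-j},0\big)\Big],$$
where $\mathbf f_a=\alpha(a,1)(W_V\mathrm{Emb}(1),1)-\alpha(a,0)(W_V\mathrm{Emb}(0),1)$.

Let $\theta=\langle\mathbf q,\mathbf U\rangle/Z$ before any flip, and put $\boldsymbol\lambda=(\mathbf q,-\theta)$. Then $\langle\boldsymbol\lambda,(\mathbf U,Z)\rangle$ is zero before a flip and negative after it, because $Z>0$. So (4) holds in this case too.

In both cases, the $m-1$ vectors in (4) are determined by $(r,i,a)$, and there are at most $2RD$ such triples. These vectors span a space of dimension at most $\Delta$, where
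$$\Delta=1+\dim\mathrm{span}\{\mathbf p_j^V\}\ \text{ in case (a)},\qquad\Delta=2^{L-1}\ \text{ in case (b)}.$$

Any $\Delta+1$ of them are linearly dependent, so linear functionals cannot give them all possible strict signs. The Sauer–Shelah lemma (Sauer, 1972) states that a family of sign patterns on $m-1$ points that shatters no $\Delta+1$ of them has size at most $\sum_{j\le\Delta}\binom{m-1}j$. Every $(w_1,\dots,w_{m-1})$ satisfies (4) for some triple, so
$$2^{m-1}\le2RD\sum_{j\le\Delta}\binom{m-1}j.$$

If the conclusion of the theorem fails, then $\Delta\le k/5+1\le0.45(m-1)$ for large $k$. By Hoeffding's inequality, the sum is then at most $2^{m-1}e^{-(m-1)/200}$. It follows that
$$e^{(m-1)/200}\le2RD\le(kV)^{O(1)}\le(k2^{ck})^{O(1)}.$$
Since $m\ge(k-5)/2$, this is false when $c$ is small enough and $k_0$ is large enough. ∎

### D.4 Proof of Corollary 5.2

Fix $0<c'<\frac12\min\{c,1/C\}$. A two-layer model with $d<k/5$ has $V\le k^22^{2c'k}$. For large $k$ it satisfies $V\le2^{ck}$ and $(kV)^C\le2^k$, so Theorem 5.1(a) rules it out. Theorem 4.1 gives a two-layer model with dimension $k+5$ and weights $O(k^4)$.

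For three layers, Theorem 4.2(a) gives dimension $4m+6$ and weights $(k\,3^{\lceil k/m\rceil})^{O(1)}$. These weights are at most $2^{c'k}$ when $m$ is a sufficiently large constant and $k$ is large. ∎
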